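\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exact Smooth Representation of Low-Rank Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional embedding methods describe a dynamic network by smooth outgoing and receiving trajectories whose inner products are the log-odds of the links. Only the log-odds are identifiable, so it is natural to ask whether smooth low-rank log-odds always come from smooth low-dimensional trajectories. We answer this question without assuming constant rank or any gap in the singular values. Suppose that the log-odds matrix of $M$ nodes has rank at most $r$ at every time and that its entries are H\"older smooth of order $s$. For all $a,b>0$ with $a+b\le s$, it has an exact embedding of dimension $(\lceil s\rceil^2+1)r$ whose outgoing and receiving trajectories have smoothness $a$ and $b$, with bounds independent of $M$. The threshold is sharp: if $a+b>s$, some network of rank one has no such embedding in any dimension below $M$. The proof decomposes the network into a bounded number of layers of rank-one episodes. A companion theorem treats binary snapshots that can each be represented in dimension $r$. A continuous embedding that reproduces them, and creates no spurious link changes between them, needs dimension exactly $2r$ in the worst case.
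\end{abstract}

\section{Introduction}
\label{sec:introduction}

This work concerns the existence of the object that representation learning of dynamic networks sets out to estimate: a smooth, low-dimensional trajectory for every node. Such trajectories are used to interpolate between snapshots, to cluster nodes, and to read off how fast the role of a node is changing. They are of most interest when communities appear, merge or dissolve. These are also the times at which the rank of the network changes.

\citet{wang} ask for a representation that is continuous in time, lies in an inner-product space of functions, and preserves the structure of the network. They model the log-odds of a link from $j$ to $k$ by $\langle\alpha_j(t),\beta_k\rangle$ and penalize the second derivative of $\alpha_j$. For simplicity and identifiability, they hold the receiving vectors $\beta_k$ fixed. This forces all snapshots to share one row space, which need not happen even when every snapshot has rank one. Letting the receivers move removes that restriction but raises a basic question. If the network is smooth and has low rank at each time, are there any smooth low-dimensional trajectories that produce it?

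The statistical literature makes two different kinds of assumption. Some methods put smoothness on the matrix-valued function itself \citep{zhou,lee}. Others put it on the latent trajectories \citep{macdonald,jian}. The second assumption implies the first, and our question is about the converse. Existing analyses of the trajectories stay away from changes of rank. The constants of \citet{macdonald} depend on the condition number of the latent positions, and \citet{dallariva} assumes that these positions have full rank throughout.

Classical matrix analysis has a similar boundary. Smooth factorizations are available when the rank is constant \citep{dolezal}, when the matrix is analytic \citep{bunse}, or under conditions on how singular values meet \citep{dieci}. For a general smooth matrix, the rank can drop on an arbitrary closed set, and the singular vectors can turn arbitrarily fast near that set. The closest results that allow such degeneracy concern sums of squares. \citet{fefferman} and \citet{bony} write nonnegative functions as sums of squares of functions with half as many derivatives. \citet{korobenko} treat positive semidefinite matrices under additional conditions on their entries. In those problems the difficulty is positivity. A directed network always has the trivial smooth factorization of dimension $M$, and the difficulty is to make the dimension small.

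We prove three main results. The first is that sender and receiver can divide the smoothness of the network between them in any proportion. If the log-odds have H\"older smoothness $s$ and rank at most $r$, then for all $a,b>0$ with $a+b\le s$ there is an exact embedding of smoothness $(a,b)$ and dimension $(\lceil s\rceil^2+1)r$. Its norms do not depend on the number of nodes or on the small singular values. To our knowledge, no low-dimensional factorization of arbitrary finite smoothness was known under these hypotheses alone.

The second result is that the threshold $a+b=s$ cannot be moved. Above it, some network of rank one needs the full dimension $M$. For fixed $r$ and $s$, the worst-case dimension therefore jumps from a constant to the number of nodes. In particular, when both roles are to be equally smooth, saving a single dimension can cost half of the derivatives. We also quantify the error of approximate embeddings above the threshold, in fixed dimension and for large networks.

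The third result concerns the observed binary snapshots. If each can be represented in dimension $r$, then a continuous embedding without spurious link changes exists in dimension $2r$, and in general in no smaller dimension.

Section~\ref{sec:methods} specifies the model and prepares three local tools. Section~\ref{sec:theory} proves the representation theorem and its converses. Section~\ref{sec:binary} treats binary snapshots, and Section~\ref{sec:discussion} discusses what remains open.

\section{Method}
\label{sec:methods}

\subsection{Model Specification}

Consider a directed network on $M$ nodes over the time interval $[0,1]$. Let $\eta(t)\in\mathbb R^{M\times M}$ hold the log-odds of its links. As in \citet{wang}, the diagonal is included. An \emph{embedding of dimension $R$} is a pair of functions $\alpha,\beta:[0,1]\to\mathbb R^{M\times R}$, with rows $\alpha_j$ and $\beta_k$. It is \emph{exact} if
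\[
 \eta_{jk}(t)=\langle\alpha_j(t),\beta_k(t)\rangle\quad\text{for all }j,k,t,
 \qquad\text{that is,}\qquad \eta=\alpha\beta^{\top}.
\]

For $s>0$ put $m(s)=\lceil s\rceil-1$, and write $m=m(s)$. On a compact interval $I$ of length $|I|>0$, define
\[
 [f]_{s,I}=\sup_{t\ne t'\in I}\frac{|f^{(m)}(t)-f^{(m)}(t')|}{|t-t'|^{s-m}},
 \qquad
 \|f\|_{s,I}=\sum_{i=0}^{m}|I|^i\sup_I|f^{(i)}|+|I|^s[f]_{s,I}.
\]
We write $\|f\|_s$ when $I=[0,1]$, and $\Cs^s$ for the functions with $\|f\|_s<\infty$. For integer $s$, this means that $f^{(s-1)}$ is Lipschitz. For vectors and matrices, $|\cdot|$ and these norms denote the maximum over entries.

The norm $\|\cdot\|_{s,I}$ is invariant under affine changes of time. The following standard facts therefore hold with constants independent of $I$.
\begin{itemize}
 \item[(H1)] $\|f\|_{a,J}\le\|f\|_{s,I}$ whenever $J\subset I$ and $0<a\le s$.
 \item[(H2)] $\|fg\|_{s,I}\le C\|f\|_{s,I}\|g\|_{s,I}$. If $0<\|f\|_{s,I}\le K\inf_I|f|$, then $\|1/f\|_{s,I}\le C_K/\inf_I|f|$.
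 \item[(H3)] $\|f\|_{s,I}\le C\big(\sup_I|f|+|I|^s[f]_{s,I}\big)$.
\end{itemize}

Our building block is a transient pattern of interaction whose strength is limited by its duration. A \emph{$K$-episode} on a compact interval $I\subset[0,1]$ is a matrix function
\[
 |I|^s\,u(t)v(t)^{\top},
\]
where $u,v\in\Cs^s$ take values in $\mathbb R^M$, vanish outside $I$, and satisfy $\|u\|_{s,I},\|v\|_{s,I}\le K$. A \emph{layer} is a finite or countable sum of episodes whose intervals have disjoint interiors. Each layer will become one coordinate of the embedding.

\subsection{Local Tools}

In this subsection, constants depend only on $s$ and on the constants in the hypotheses. The first lemma joins the pieces of a layer.

\begin{lemma}\label{lem:glue}
Let $0<a\le s$, and let $I_\nu\subset[0,1]$ be compact intervals with disjoint interiors. Suppose that $f_\nu\in\Cs^s$ vanishes outside $I_\nu$ and that $\|f_\nu\|_{s,I_\nu}\le K|I_\nu|^a$. Then $\|\sum_\nu f_\nu\|_a\le (m+3)K$.
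\end{lemma}

\begin{proof}
By (H1), $|f_\nu^{(i)}|\le K|I_\nu|^{a-i}$ for $i\le m(a)$, and $[f_\nu]_{a,I_\nu}\le K$. These derivatives vanish at the endpoints of $I_\nu$ that lie in $(0,1)$. Hence $[f_\nu]_{a,[0,1]}\le K$, and at each time at most one $f_\nu^{(i)}$ is nonzero. If the family is infinite, then $|I_\nu|\to0$, so the series and its first $m(a)$ derivatives converge uniformly. Each difference quotient involves at most two terms, which gives the bound.
\end{proof}

The second lemma is a Whitney decomposition. Call a continuous function $\lambda:[0,1]\to[0,1]$ \emph{slowly varying}, with constants $c_0<1\le C_0$, if $\lambda(t)/C_0\le\lambda(t')\le C_0\lambda(t)$ whenever $|t'-t|\le c_0\lambda(t)$.

\begin{lemma}\label{lem:tile}
For such a function, $\{\lambda>0\}$ is a locally finite union of compact intervals $Q$ with disjoint interiors, called tiles. Each endpoint of a tile that lies in $(0,1)$ is shared with another tile. If $Q^*$ is the union of $Q$ and the tiles that touch it, then
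\[
 c\lambda(t)\le|Q|\le|Q^*|\le c_0\lambda(t)\qquad\text{for all }t\in Q.
\]
In particular, touching tiles have comparable lengths.
\end{lemma}

\begin{proof}
Put $c_1=c_0/(3C_0^2)$, and take the maximal dyadic intervals with $|Q|\le c_1\max_Q\lambda$. If $\lambda(t)>0$, every sufficiently short dyadic interval containing $t$ satisfies this inequality. This gives the covering and the statement on endpoints. On a tile, $\lambda$ varies by a factor of at most $C_0$, so $|Q|\le c_1C_0\lambda(t)$ for $t\in Q$. Comparing at the common endpoint, a touching tile has length at most $c_1C_0^2\lambda(t)$. Maximality gives $2|Q|>c_1\lambda(t)$, which also implies local finiteness in $\{\lambda>0\}$.
\end{proof}

The third lemma shows that a function with one large derivative can be small only near a few points. Its use of Lagrange interpolation is familiar from sublevel set estimates \citep{carbery}.

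\begin{lemma}\label{lem:nodes}
Let $|I|=\ell$ and $\|f\|_{s,I}\le K\ell^s$. Suppose that $|f^{(i)}|\ge\ell^{s-i}/K$ on $I$ for some $0\le i\le m$. Then there are points $z_1,\dots,z_i\in I$, possibly repeated, with the following properties. Put $\omega(t)=\prod_p(t-z_p)$ and $d(t)=\min\{\ell,|t-z_1|,\dots,|t-z_i|\}$. For $t,t'\in I$,
\begin{align}
 |f(t)|&\ge c\,\ell^{s-i}|\omega(t)|\ge c\,d(t)^s,\label{eq:lower}\\
 |f(t')|&\le C|f(t)|\quad\text{if }|t'-t|<d(t)/2.\label{eq:harnack}
\end{align}
\end{lemma}

\begin{proof}
Rescale so that $\ell=1$. The case $i=0$ is immediate. For $i\ge1$ and $\epsilon>0$, let $w=|f|+\epsilon$, and choose the points to maximize
\[
 \prod_{p<q}|z_p-z_q|\Big/\prod_p w(z_p).
\]
They are distinct. Let $L_p$ be their Lagrange basis polynomials. Replacing $z_p$ by $t$ cannot increase the ratio, so $w(z_p)|L_p(t)|\le w(t)$. We also have
\[
 f(t)=\sum_p f(z_p)L_p(t)+\frac{f^{(i)}(\zeta_t)}{i!}\,\omega(t)\qquad\text{for some }\zeta_t\in I.
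\]
It follows that $|\omega(t)|\le K(i+1)!\,w(t)$. If $|t'-t|<d(t)/2$, then $|t'-z_p|\le2|t-z_p|$ for every $p$. The same formula at $t'$ then gives
\[
 |f(t')|\le 2^i\big(i\,w(t)+K|\omega(t)|\big)\le Cw(t).
\]
Let $\epsilon\to0$ along a sequence on which the points converge. The second inequality in \eqref{eq:lower} holds because $|\omega|\ge d^i$ and $d\le\ell$.
\end{proof}

\section{Theoretical Properties}
\label{sec:theory}

Fix $s>0$ and an integer $r\ge1$. We use only two assumptions.
\begin{itemize}
 \item[(A1)] $\|\eta\|_s\le1$.
 \item[(A2)] $\rank\eta(t)\le r$ for every $t\in[0,1]$.
\end{itemize}
The constant $1$ in (A1) is a normalization, since any $\eta\in\Cs^s$ can be rescaled.

\begin{theorem}\label{thm:main}
Let $R_*=(\lceil s\rceil^2+1)r$. There is a constant $K$, depending only on $r$ and $s$, such that the following hold under (A1) and (A2).
\begin{itemize}
 \item[(i)] $\eta$ is a sum of $R_*$ layers of $K$-episodes.
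 \item[(ii)] For all $a,b>0$ with $a+b\le s$, there is an exact embedding of dimension $R_*$ with $\|\alpha\|_a\le K$ and $\|\beta\|_b\le K$. Nodes whose rows of $\eta$ agree at all times have the same outgoing trajectory. Nodes whose columns agree at all times have the same receiving trajectory.
\end{itemize}
\end{theorem}

The proof is Gaussian elimination with a pivot that moves in time. The pivot may vanish, and dividing by it then destroys smoothness. We show that this happens at boundedly many places on each natural time scale, and that removing a few fixed directions beforehand makes the division harmless. The remainder keeps all $s$ derivatives, so the step can be repeated $r$ times. The time scale in Step~1 follows the sum-of-squares literature \citep{fefferman,bony}. The projections in Step~3 use the maximal-volume principle \citep{goreinov}, and Step~4 uses Wedderburn's rank reduction formula \citep{chu}.

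\begin{proof}
In Steps 1--5, the constants $c$ and $C$ depend only on $s$, and $\asymp$ denotes comparability up to such constants. We will subtract $(m+1)^2+1$ layers of $C$-episodes from $\eta$ and leave a remainder of rank at most $r-1$.

\medskip\noindent\emph{Step 1: the local time scale.}
Define
\[
 \rho(t)=\max_{0\le i\le m}|\eta^{(i)}(t)|^{1/(s-i)}\in[0,1],\qquad \Omega=\{\rho>0\}.
\]
By Taylor's formula and (A1), there is a small $c_0>0$ such that
\begin{equation}\label{eq:taylor}
 |\eta^{(i)}(t')-\eta^{(i)}(t)|\le\tfrac12\rho(t)^{s-i}
 \qquad\text{if }i\le m\text{ and }|t'-t|\le c_0\rho(t).
\end{equation}
Thus $\rho$ is slowly varying. Tile $\Omega$ by Lemma~\ref{lem:tile}, and write $\ell_Q=|Q|$.

At one point of each tile $Q$, choose an entry $(j_Q,k_Q)$ and an order $i_Q$ that attain the maximum defining $\rho$. Put $f_Q=\eta_{j_Qk_Q}$. By \eqref{eq:taylor},
\begin{equation}\label{eq:size}
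 \|\eta\|_{s,Q^*}\le C\ell_Q^s,\qquad |f_Q^{(i_Q)}|\ge c\,\ell_Q^{s-i_Q}\ \text{ on }Q^*.
\end{equation}
Lemma~\ref{lem:nodes}, applied to $f_Q$ on $Q^*$, gives a list $Z_Q$ of $i_Q\le m$ points and functions $\omega_Q$ and $d_Q$.

\medskip\noindent\emph{Step 2: a smoothly moving pivot.}
To each tile we attach signed coordinate vectors $x_Q=\pm e_{j_Q}$ and $y_Q=\pm e_{k_Q}$. The signs are chosen as follows.

Let $Q'$ be the right neighbor of $Q$, and put $\ell=\ell_{Q'}$ and $c_2=1/(12(m+1))$. The lists $Z_Q$ and $Z_{Q'}$ have at most $2m$ points in total. Hence some $\tau$ in the middle third of $Q'$ is at distance at least $c_2\ell$ from both lists. By \eqref{eq:lower}, the numbers
\[
 B_0=x_Q^{\top}\eta(\tau)y_Q,\qquad B_1=x_{Q'}^{\top}\eta(\tau)y_{Q'}
\]
have absolute value at least $c\ell^s$. Let $B_\times=x_Q^{\top}\eta(\tau)y_{Q'}+x_{Q'}^{\top}\eta(\tau)y_Q$. Given the signs on one of the two tiles, choose the product of the signs on the other so that $B_0B_1>0$. Then reverse both of its signs, if necessary, so that $B_0B_\times\ge0$. The tiles in a component of $\Omega$ form a chain, so these choices can be propagated in both directions from one tile.

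For $\chi\in[0,1]$, the vectors $x=(1-\chi)x_Q+\chi x_{Q'}$ and $y=(1-\chi)y_Q+\chi y_{Q'}$ now satisfy
\[
 |x^{\top}\eta(\tau)y|=\big|(1-\chi)^2B_0+\chi(1-\chi)B_\times+\chi^2B_1\big|\ge c\ell^s.
\]
On $T=[\tau-\delta\ell,\tau+\delta\ell]$, the bound \eqref{eq:size} gives $|\eta(t)-\eta(\tau)|\le C\delta^{\min(1,s)}\ell^s$. Fix $\delta\le c_2/2$, depending only on $s$, so small that the last lower bound persists on $T$ with half the constant. Call $T$ a \emph{transition}.

Removing the transitions from $\Omega$ leaves one \emph{plateau} $G_Q$ for each tile. It runs from the transition in $Q$, or from $0$, to the transition in the next tile, or to $1$. It lies in $Q^*$ and has length at least $\ell_Q/4$. Set $(x(t),y(t))=(x_Q,y_Q)$ on $G_Q$, and interpolate across each transition with a smooth step function $\chi(t)$. The pivot $\theta=x^{\top}\eta y$ satisfies
\begin{equation}\label{eq:pivot}
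 \theta=\pm f_Q\ \text{ on }G_Q,\qquad |\theta|\ge c\rho^s\ \text{ on every transition}.
\end{equation}

Extend $G_Q$ to the midpoints of its adjacent transitions to obtain a compact interval $H_Q\subset Q^*$. These intervals have disjoint interiors. Choose a smooth cutoff $\psi_Q$ that equals $1$ on $G_Q$ and vanishes outside $H_Q$. We choose all these functions so that the derivatives of $x$, $y$ and $\psi_Q$ of order $i\le m+1$ are at most $C\rho^{-i}$ on $\Omega$.

\medskip\noindent\emph{Step 3: removing fixed directions.}
Every subspace of $\mathbb R^M$ of dimension $d$ is the range of a projection $\sum_{l=1}^d p_le_{n_l}^{\top}$ with $|p_l|\le1$. To see this, take a basis matrix and its $d\times d$ submatrix of largest absolute determinant, with rows $n_1,\dots,n_d$. Multiply the basis matrix by the inverse of that submatrix. By Cramer's rule, the resulting columns $p_l$ have entries of absolute value at most $1$.

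Let $\Pi_Q=\sum_l p_le_{n_l}^{\top}$ be such a projection onto
\[
 \operatorname{span}\{\eta^{(i)}(z)e_{k_Q}: z\in Z_Q,\ 0\le i\le m\}.
\]
Its rank is at most $m(m+1)$. Next, take the Hermite interpolation polynomial of $t\mapsto\eta(t)^{\top}e_{j_Q}$ at the list $Z_Q$, which has degree less than $i_Q$. Let $\Gamma_Q=\sum_l q_le_{n'_l}^{\top}$ be such a projection onto the span of its coefficients. Its rank is at most $m$. On $Q^*$ we have
\begin{align}
 |(\Id-\Pi_Q)\eta(t)e_{k_Q}|&\le C\,d_Q(t)^s,\label{eq:column}\\
 |(\Id-\Gamma_Q)\eta(t)^{\top}e_{j_Q}|&\le C\,\ell_Q^{s-i_Q}|\omega_Q(t)|\le C|f_Q(t)|.\label{eq:row}
\end{align}
The first bound is Taylor's formula at the nearest point of $Z_Q$, where all derivatives up to order $m$ vanish. The second follows from the interpolation remainder formula, \eqref{eq:size} and \eqref{eq:lower}. If $Z_Q$ is empty, both projections are zero and both bounds follow from \eqref{eq:size}.

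Put $\Pi=\sum_Q\psi_Q^2\Pi_Q$, $\Gamma=\sum_Q\psi_Q^2\Gamma_Q$ and $\tilde\eta=(\Id-\Pi)\eta(\Id-\Gamma)^{\top}$. On $H_Q$,
\[
 \eta-\tilde\eta
 =\sum_l(\psi_Qp_l)\big(\psi_Q\eta^{\top}e_{n_l}\big)^{\top}
 +\sum_l\big(\psi_Q(\Id-\Pi)\eta e_{n'_l}\big)(\psi_Qq_l)^{\top}.
\]
By \eqref{eq:size} and (H2), each term is a $C$-episode on $H_Q$. Hence $\eta-\tilde\eta$ is a sum of $m(m+1)+m$ layers.

\medskip\noindent\emph{Step 4: elimination.}
Let $Z=\bigcup_Q(Z_Q\cap G_Q)$. This set is locally finite in $\Omega$. By \eqref{eq:lower} and \eqref{eq:pivot}, $\theta$ does not vanish on $\Omega\setminus Z$. There we define
\[
 g_1=(\Id-\Pi)\eta y,\qquad g_2=(\Id-\Gamma)\eta^{\top}x/\theta,
\]
so that
\begin{equation}\label{eq:schur}
 \tilde\eta-g_1g_2^{\top}
 =(\Id-\Pi)\Big(\eta-\frac{\eta yx^{\top}\eta}{\theta}\Big)(\Id-\Gamma)^{\top}.
\end{equation}
The middle factor annihilates $\ker\eta$ and also $y\notin\ker\eta$. So \eqref{eq:schur} has rank at most $r-1$.

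The function $\lambda=\min\{\rho,\dist(\cdot,Z)\}$ is slowly varying and is positive exactly on $\Omega\setminus Z$. We claim that there is a small $c_3>0$ such that
\begin{equation}\label{eq:claim}
 \|g_1\|_{s,J}\le C\lambda(t)^s,\qquad \|g_2\|_{s,J}\le C
\end{equation}
for every interval $J\subset[0,1]$ with $t\in J$ and $0<|J|\le c_3\lambda(t)$. Such an interval lies in $\Omega$, so it either meets a transition or lies in a plateau.

Suppose that $J$ meets a transition $T$, contained in a tile of length $\ell$. The points of $Z$ in the two adjacent plateaus are at distance at least $c_2\ell/2$ from $T$. All other points of $Z$ lie beyond these plateaus. For small $c_3$, the interval $J$ lies within $c_2\ell/4$ of $T$, and so $\lambda(t)\asymp\ell$. By \eqref{eq:pivot} and \eqref{eq:lower}, $|\theta|\ge c\ell^s$ on $J$. Each entry of $g_1$, $\theta g_2$ and $\theta$ is a sum of boundedly many entries of $\eta$, multiplied by coefficients of bounded $\|\cdot\|_{s,J}$-norm. Now \eqref{eq:claim} follows from \eqref{eq:size} and (H2).

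Suppose instead that $J\subset G_Q$. The sets $Z$ and $Z_Q$ agree inside $G_Q$. Their points outside $G_Q$ are separated from it by a whole transition, of length at least $c\ell_Q$. Therefore $d_Q(t)\asymp\lambda(t)$, and $|J|\le d_Q(t)/4$ for small $c_3$. By \eqref{eq:lower} and \eqref{eq:harnack},
\[
 |J|^s+\sup_J|\theta|\le C\inf_J|\theta|.
\]
On $J$, the functions $x,y,\Pi,\Gamma$ are constant. Hence the seminorms $[\cdot]_{s,J}$ of $g_1$, $\theta g_2$ and $\theta$ are at most $C$. Combining (H3) with \eqref{eq:column} and \eqref{eq:row} gives
\[
 \|g_1\|_{s,J}\le C\lambda(t)^s,\qquad
 \|\theta g_2\|_{s,J}+\|\theta\|_{s,J}\le C\inf_J|\theta|.
\]
By (H2), $\|g_2\|_{s,J}\le C$. This proves \eqref{eq:claim}.

\medskip\noindent\emph{Step 5: the last two layers.}
Apply Lemma~\ref{lem:tile} to $\lambda$, with $c_3$ in place of $c_0$. Enlarge each new tile $J$ by a third of each touching tile, and call the result $J^+$. Choose smooth functions $\varphi_J$ that vanish outside $J^+$ and satisfy $\|\varphi_J\|_{s,J^+}\le C$ and $\sum_J\varphi_J^2=1$ on $\Omega\setminus Z$. On that set,
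\[
 g_1g_2^{\top}=\sum_J(\varphi_Jg_1)(\varphi_Jg_2)^{\top}.
\]
Since $|J^+|\asymp\lambda$ on $J$, \eqref{eq:claim} shows that each term, extended by zero, is a $C$-episode on $J^+$. Taking alternate tiles in each component splits the sum into two layers.

We have used $m(m+1)+m+2=(m+1)^2+1$ layers. Let $\eta_1$ be $\eta$ minus all of them. Lemma~\ref{lem:glue} with $a=s$, together with (H2), gives $\|\eta_1\|_s\le C$. On $\Omega\setminus Z$, the matrix $\eta_1$ equals \eqref{eq:schur}, and outside $\Omega$ it is zero. By continuity, $\rank\eta_1\le r-1$ at the isolated points of $Z$ as well.

\medskip\noindent\emph{Step 6: conclusion.}
Rescale $\eta_1$ and repeat. After $r$ rounds nothing remains, which proves (i).

For (ii), a layer $\sum_I|I|^su_Iv_I^{\top}$ supplies one column of $\alpha$ and one column of $\beta$, namely
\begin{equation}\label{eq:columns}
 \sum_I|I|^au_I\qquad\text{and}\qquad\sum_I|I|^{s-a}v_I.
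\end{equation}
Cross terms vanish, so $\eta=\alpha\beta^{\top}$. Since $b\le s-a$, the norm bounds follow from Lemma~\ref{lem:glue} and (H1), after enlarging $K$.

Finally, every vector $u_I(t)$ in the construction lies in the span of the columns of the matrices $\eta(t')$, $t'\in[0,1]$. Every $v_I(t)$ lies in the span of their rows. Identical rows or columns of $\eta$ therefore give identical trajectories.
\end{proof}

\begin{remark}
The proof applies unchanged to rectangular matrices. For an undirected network, take $a=b=s/2$ and $X_\pm=(\alpha\pm\beta)/2$. Then $\eta=X_+X_+^{\top}-X_-X_-^{\top}$. So each node has a single $\Cs^{s/2}$ trajectory in an indefinite inner-product space of dimension $2R_*$.
\end{remark}

In dimension $M$, the embedding $\alpha=\eta$, $\beta=\Id$ keeps all $s$ derivatives and has static receivers. The next theorem shows that one dimension fewer already imposes the restriction $a+b\le s$. Its example is a train of rank-one pulses. Similar trains are used for a different purpose by \citet{dolbeault}.

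Fix a smooth function $\phi$ that is supported in $[0,1]$ and equals $1$ on $[1/4,3/4]$. Let $\phi_J$ be its affine copy on an interval $J$. By Lemma~\ref{lem:glue}, there is $\kappa=\kappa(s)\in(0,1]$ such that
\begin{equation}\label{eq:pulses}
 \eta=\kappa\sum_J|J|^s\phi_J\,u_Jv_J^{\top}
\end{equation}
satisfies (A1) and (A2) with $r=1$, whenever the intervals have disjoint interiors and the constant vectors $u_J,v_J$ have entries in $[-1,1]$.

\begin{theorem}\label{thm:converse}
For every $s>0$ and $M\ge2$, some $\eta$ satisfies (A1) and (A2) with $r=1$ and has the following property. If $a,b>0$ and $a+b>s$, then $\eta$ has no exact embedding of dimension $R<M$ with $\alpha\in\Cs^a$ and $\beta\in\Cs^b$.
\end{theorem}

\begin{proof}
Put $d=(M-1)m$ and $N=M^2(2d+1)$. For $h=1/2,1/4,\dots$, divide the window $[h,2h]$ into $N$ equal pieces. Label the pieces by pairs $(j,k)$, using each pair $2d+1$ times and the same order in every window. Define $\eta$ by \eqref{eq:pulses}, with $u_J=e_j$ and $v_J=e_k$ on a piece labelled $(j,k)$.

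Suppose that such an embedding exists. Replacing $a$ and $b$ by $\min(a,s)$ and $\min(b,s)$ preserves $a+b>s$, so assume $a,b\le s$. On a window, let $P$ and $P'$ be the Taylor polynomials of $\alpha$ and $\beta$ at its left endpoint. They have degree at most $m$, and $\alpha-P=O(h^a)$ and $\beta-P'=O(h^b)$.

A polynomial vector $x$ of degree at most $d$ has $M(d+1)$ coefficients. The identity $x^{\top}P\equiv0$ imposes at most
\[
 (M-1)(d+m+1)=M(d+1)-1
\]
linear conditions, so it has a nonzero solution. In the same way, choose $y\ne0$ with $y^{\top}P'\equiv0$. Normalize both to have supremum norm $1$ on the window, attained in the entries $x_j$ and $y_k$. Then
\[
 x^{\top}\eta y=x^{\top}(\alpha-P)(\beta-P')^{\top}y=O(h^{a+b}).
\]

At the center of a piece labelled $(j,k)$, the left side equals $\kappa(h/N)^sx_jy_k$. The polynomial $x_jy_k$ is nonzero and has degree at most $2d$, so it cannot vanish at all $2d+1$ such centers. After the window is rescaled to $[0,1]$, the possible pairs $(x_j,y_k)$ form a compact set. Hence $|x_jy_k|\ge c$ at one of these centers, with $c>0$ independent of $h$. This gives $h^s=O(h^{a+b})$ as $h\to0$, a contradiction.
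\end{proof}

In practice one fits approximately and limits the roughness of the trajectories. The same threshold governs that problem. Define
\[
 \operatorname{err}(\alpha,\beta)=\Big(\frac1{M^2}\int_0^1\|\eta(t)-\alpha(t)\beta(t)^{\top}\|_F^2\,dt\Big)^{1/2},
 \qquad
 E(\Lambda)=\sup_\eta\ \inf_{\|\alpha\|_a\|\beta\|_b\le\Lambda}\operatorname{err}(\alpha,\beta).
\]
The supremum is over networks that satisfy (A1) and (A2), and the infimum is over embeddings of dimension $R$. If $R\ge R_*$ and $a+b\le s$, Theorem~\ref{thm:main} gives $E(\Lambda)=0$ for $\Lambda\ge K^2$.

\begin{theorem}\label{thm:frontier}
Let $a,b\in(0,s]$ with $a+b>s$. Let $R\ge R_*$ and $M\ge16\lceil s\rceil R$. For all $\Lambda\ge1$,
\[
 c\,\Lambda^{-s/(a+b-s)}\le E(\Lambda)\le C\,\Lambda^{-s/(a+b-s)},
\]
where $c,C>0$ depend only on $r,s,a,b$ and $R$. If $\beta$ must be constant in time, the worst-case error is at least a positive constant depending only on $s$ and $R$, with no smoothness required of $\alpha$.
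\end{theorem}

\begin{proof}
For the upper bound, keep only the episodes with $|I|\ge h$ in \eqref{eq:columns}. Each entry of $\eta$ changes by at most $R_*K^2h^s$. For the remaining episodes, $|I|^{s-a}\le h^{s-a-b}|I|^b$. Lemma~\ref{lem:glue} therefore gives $\|\alpha\|_a\|\beta\|_b\le Ch^{s-a-b}$. Choose $h$ so that this bound equals $\Lambda$.

For the lower bound, let $N$ be the smallest power of two with $N\ge8(m+1)R$, so that $N\le M$. Repeating the rows of a Hadamard matrix and padding with zeros gives orthogonal vectors $w_1,\dots,w_N\in\{0,\pm1\}^M$ with a common squared length $M'\ge M/2$. Divide $[0,1]$ into windows of length $h$, and each window into $N$ equal pieces. Use \eqref{eq:pulses} with $u_J=v_J=w_l$ on the $l$-th piece.

On one window, let $P$ and $P'$ be Taylor polynomials of $\alpha$ and $\beta$ as before. The columns of the coefficients of each span a space of dimension at most $(m+1)R\le N/8$. Let $S$ and $S'$ be the orthogonal projections onto the complements of these spaces. Then
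\[
 \sum_l\|(\Id-S)w_l\|_2^2\le M'N/8,
\]
and the same holds for $S'$. So for at least $N/2$ indices $l$, both $\|Sw_l\|_2^2$ and $\|S'w_l\|_2^2$ are at least $M'/2$. On the middle half of each corresponding piece,
\[
 \|\eta-\alpha\beta^{\top}\|_F
 \ge\|S\eta S'\|_F-\|S(\alpha-P)(\beta-P')^{\top}S'\|_F
 \ge M\Big(\frac{\kappa h^s}{4N^s}-R\Lambda h^{a+b}\Big).
\]
Over all windows, these times have measure at least $1/4$. Take for $h$ the largest reciprocal of an integer with $R\Lambda h^{a+b-s}\le\kappa/(8N^s)$. This gives the lower bound. If $\beta$ is constant, then $\beta=P'$, the subtracted term vanishes, and we may take $h=1$.
\end{proof}

It remains to ask whether the extra dimensions in Theorem~\ref{thm:main} are needed at all. They are, already for two nodes. The next statement applies, for example, when $s=4$ and $a=b=2$.

\begin{proposition}\label{prop:one}
Let $a,b>1$ and $a+b>s-2$. For every $K$, some network with $M=2$ satisfies (A1) and (A2) with $r=1$, but has no exact embedding of dimension one with $\|\alpha\|_a,\|\beta\|_b\le K$.
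\end{proposition}

\begin{proof}
Choose $0<\mu<a+2$ and $0<\nu<b+2$ with $\mu+\nu=s+2$. With $q(t)=(t-\frac12)^2+\epsilon^2$, the matrices
\[
 \eta_\epsilon=\begin{pmatrix}q&\epsilon^{\nu}\\ \epsilon^{\mu}&\epsilon^{s+2}/q\end{pmatrix}
\]
have rank one and are bounded in $\Cs^s$ as $\epsilon\to0$. Suppose that they have one-dimensional embeddings with uniformly bounded norms. Along a subsequence, $\alpha_1$ and $\beta_1$ converge uniformly, together with their first derivatives, to functions with $\bar\alpha\bar\beta=(t-\frac12)^2$.

Since $\alpha_2=\epsilon^\mu\alpha_1/q$, we have
\[
 \epsilon^{2-\mu}\alpha_2(\tfrac12+\epsilon\tau)\longrightarrow\frac{\bar\alpha(1/2)}{1+\tau^2}
 \qquad\text{uniformly for }|\tau|\le1.
\]
The left side is within $O(\epsilon^{a+2-\mu})=o(1)$ of a polynomial of degree at most $m(a)$. The limit is therefore a polynomial, which forces $\bar\alpha(1/2)=0$. Likewise $\bar\beta(1/2)=0$, and hence $\bar\alpha'(1/2)\bar\beta'(1/2)=1$. So $\bar\alpha$ changes sign, and $\alpha_1$ has a zero for small $\epsilon$. This contradicts $\alpha_1\beta_1=q>0$.
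\end{proof}

\section{Analysis of Binary Snapshots}
\label{sec:binary}

We now turn to adjacency matrices $A(t_1),\dots,A(t_n)$ observed at times $0=t_1<\dots<t_n=1$. An embedding \emph{reproduces} a snapshot if $\langle\alpha_j,\beta_k\rangle$ is positive on its links and negative elsewhere. The least dimension in which this is possible is the \emph{sign rank} of the snapshot. A continuous embedding \emph{tracks} the network if it reproduces every snapshot and if, whenever $A_{jk}(t_i)=A_{jk}(t_{i+1})$, the inner product keeps its strict sign on $[t_i,t_{i+1}]$. In other words, interpolation creates no link changes of its own.

It is known that two realizations of a sign pattern need not be connected within their own dimension \citep{mnev}. The next theorem measures how many extra dimensions continuity can require. Its upper bound is analogous to the doubling of dimension used to move point configurations \citep{bezdek}. The representation of sign patterns by polynomials is taken from \citet{alon}.

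\begin{theorem}\label{thm:binary}
Snapshots of sign rank at most $r$ can always be tracked in dimension $2r$. Conversely, let $M\ge16^r$.
\begin{itemize}
 \item[(i)] There are two snapshots of sign rank at most $r$ that cannot be tracked in any dimension below $2r$.
 \item[(ii)] If $r\ge3$, there is a sequence of snapshots of sign rank at most $r$, with consecutive ones differing in a single link, that cannot be tracked in any dimension below $2r-2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(\alpha^{(i)},\beta^{(i)})$ reproduce the $i$-th snapshot in dimension $r$. Choose continuous functions $\chi_i$ with $\sum_i\chi_i^2=1$, where $\chi_i$ vanishes at and beyond the neighboring observation times. Place $\chi_i\alpha^{(i)}$ and $\chi_i\beta^{(i)}$ in the first $r$ coordinates for odd $i$ and in the last $r$ coordinates for even $i$, and sum over $i$. The product is $\sum_i\chi_i^2\alpha^{(i)}\beta^{(i)\top}$, which tracks the network.

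For the lower bounds, we use $L$ receivers, with $L=2r$ in (i) and $L=2r-2$ in (ii). All other receivers copy the first. Write a row as $\sigma\in\{\pm1\}^L$, and let $\nu(\sigma)$ be its number of sign changes. Put
\[
 \Sigma_0=\{\sigma:\nu(\sigma)\le r-1\},\qquad \Sigma_1=\{\sigma:\nu(\sigma)\ge L-r\}.
\]
Each pattern in $\Sigma_0$ is the sign pattern of a polynomial of degree below $r$ at $1,\dots,L$. Multiplication by alternating signs maps $\Sigma_1$ to $\Sigma_0$. So a snapshot whose rows all lie in $\Sigma_0$, or all in $\Sigma_1$, has sign rank at most $r$.

Say that $\sigma$ \emph{conforms} to a unit vector $z\in\mathbb R^L$ if $\sigma_kz_k\ge0$ for all $k$. Let $F_i$ be the set of unit vectors to which no member of $\Sigma_i$ conforms. These two sets are open and symmetric. They are disjoint because $\Sigma_0\cup\Sigma_1$ contains every pattern.

Suppose that an embedding of dimension less than $L$ tracks the network. Then
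\[
 N(t)=\Big\{z\in\mathbb R^L:\|z\|_2=1,\ \sum_{k\le L}z_k\beta_k(t)=0\Big\}
\]
is nonempty for every $t$. For $z\in N(t)$, we have $\sum_kz_k\langle\alpha_j(t),\beta_k(t)\rangle=0$. This proves the following.
\begin{itemize}
 \item[$(*)$] If $\sigma$ conforms to $z\in N(t)$, then no sender has the strict signs $\sigma$, or $-\sigma$, on the support of $z$ at time $t$.
\end{itemize}
We will construct networks for which
\begin{equation}\label{eq:separate}
 N(0)\subset F_0,\qquad N(1)\subset F_1,\qquad N(t)\subset F_0\cup F_1\ \text{ for all }t.
\end{equation}
This is impossible. Indeed, each $N(t)$ is a connected sphere or an antipodal pair, so it lies in exactly one $F_i$. By compactness and the continuity of $\beta$, both sets $\{t:N(t)\subset F_i\}$ are open. They would disconnect $[0,1]$.

For (i), take one sender for each pair $(\sigma,\sigma')\in\Sigma_0\times\Sigma_1$, with row $\sigma$ at time $0$ and row $\sigma'$ at time $1$. There are at most $16^r$ pairs, and any remaining senders are copies. The first two inclusions in \eqref{eq:separate} follow from $(*)$. If $z\notin F_0\cup F_1$, then some $\sigma\in\Sigma_0$ and $\sigma'\in\Sigma_1$ both conform to $z$. They agree on its support, so their sender keeps these signs at all times. By $(*)$, $z\notin N(t)$.

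For (ii), call a pattern \emph{central} if it lies in $\Sigma_0\cap\Sigma_1$, that is, if $\nu\in\{r-2,r-1\}$. Changing one entry changes $\nu$ by at most two. A path of single changes from $\{\nu\le r-3\}$ to $\{\nu\ge r\}$ must therefore meet a central pattern. In particular, each member of $\Sigma_i$ is joined to a central pattern by a path inside $\Sigma_i$ that leaves the first entry fixed.

Use only patterns with first entry $+1$, so that the copied receivers never change. Take three groups of senders. The first lists the central patterns and never changes. The second starts by listing $\Sigma_0$, and moves to central patterns one link at a time, staying inside $\Sigma_0$. The third waits at central patterns until the second has finished, and then moves inside $\Sigma_1$ until it lists $\Sigma_1$. This uses at most $3\cdot2^L\le16^r$ senders, and the rest copy a member of the first group. Every snapshot has all its rows in $\Sigma_0$ or all in $\Sigma_1$.

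Again $(*)$ gives the first two inclusions in \eqref{eq:separate}. If $z\in N(t)$, the first group shows that no central pattern conforms to $z$. The patterns that conform to $z$ form a subcube, which is connected by single changes. So they all have $\nu\ge r$ or all have $\nu\le r-3$. Hence $z\in F_0\cup F_1$.
\end{proof}

\section{Conclusions and Discussion}
\label{sec:discussion}

For a network whose log-odds have smoothness $s$ and bounded rank, smooth low-dimensional trajectories need not be assumed. They exist through all changes of rank, provided that both roles may move, the dimension is a suitable multiple of the rank, and the two smoothness orders add up to at most $s$. None of these three conditions can be dropped if the trajectories are to be uniformly smooth.

The results give a concrete range of validity for second-derivative penalties such as that of \citet{wang}. If the log-odds have bounded fourth derivatives and rank at most $r$, there is an exact embedding of dimension $17r$ whose outgoing and receiving trajectories have bounded second derivatives. With any lower smoothness, such an embedding may need dimension $M$. Static receivers in a fixed dimension leave a worst-case error that does not vanish on large networks.

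Several questions remain. We have determined the smoothness threshold exactly, but not the smallest dimension in Theorem~\ref{thm:main}. We do not know whether that dimension must grow with $s$, or whether $2r$ is enough, as it is for binary snapshots. The constant $K$ from our proof grows exponentially in $r$, and the argument uses the fact that time is a single parameter. Finally, the construction starts from the true log-odds. Turning it into a practical estimator from noisy snapshots is a separate problem.

\end{document}
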